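# Consensus-Based Bi-Level Optimization Selects by Flatness: A Phase Diagram for the Particle Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus-based bi-level optimization (CB²O) searches for the minimizer of an objective $G$ among the global minimizers of a second objective $L$. It keeps the fraction $\beta$ of its $N$ particles that is best for $L$ and averages them with weights $e^{-\alpha G}$. We determine which problem the implemented algorithm solves as $\beta\to0$, with finitely many particles, a fixed time step and an unregularized quantile. For every coercive real analytic $L$, it minimizes $\alpha G+\Gamma\log(1/\beta)$ over the minimizers of $L$ with $N\beta^{\Gamma}\ge1$, where $\Gamma$ is the normalized real log canonical threshold of $L$. This holds away from critical parameter values and for polynomially many iterations, apart from isolated single steps. It gives sharp thresholds for $\beta$ and $\alpha$. In particular, CB²O solves all such problems if and only if $\log(1/\beta)=o(\min\{\alpha,\log N\})$. The isolated exceptions do occur: for some polynomials the swarm repeatedly finds the true solution and discards it one iteration later. If a bounded number of particles is selected, as experiments have suggested, the selection becomes a random tournament among the flattest minimizers.

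## 1 Introduction

Many learning and design tasks have several equally good solutions, and a second criterion decides between them. This leads to the simple bi-level problem

$$\theta^*_{\rm good}:=\operatorname*{arg\,min}_{\theta\in\Theta}G(\theta),\qquad \Theta:=\operatorname*{arg\,min}_{\theta\in\mathbb R^d}L(\theta).\tag{1.1}$$

For nonconvex $L$ and $G$, García Trillos, Li, Riedl and Zhu [1] proposed the derivative-free method CB²O. Its implementation [1, Algorithm 1] draws $\theta_0^1,\dots,\theta_0^N$ independently from a law $\rho_0$. With isotropic noise, it iterates

$$\theta^i_{n+1}=\theta^i_n-\lambda\Delta t\,(\theta^i_n-m_n)+\sigma\sqrt{\Delta t}\,\|\theta^i_n-m_n\|\,\xi^i_n,\tag{1.2}$$

where the $\xi_n^i$ are independent standard Gaussian vectors. Let $k=\lceil\beta N\rceil$, and let $q_n$ be the $k$-th smallest of the values $L(\theta_n^i)$. The particles in $S_n=\{i:L(\theta_n^i)\le q_n\}$ are called *selected*, and the consensus point is

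$$m_n=\frac{\sum_{i\in S_n}\theta^i_n\,e^{-\alpha G(\theta^i_n)}}{\sum_{i\in S_n}e^{-\alpha G(\theta^i_n)}}.\tag{1.3}$$

For $\alpha=\infty$, $m_n$ is a selected particle with the least value of $G$, ties being broken by index.

The rationale is that $\{L\le q_n\}$ approximates $\Theta$ when $\beta$ is small. Accordingly, the convergence theorem of [1] applies to all sufficiently small $\beta$ and all sufficiently large $\alpha$, and the experiments there support taking $k=2$. That theorem, however, concerns a mean-field equation in which a positive slack is added to the quantile. The algorithm has no slack.

This difference changes the answer. Without slack, the parts of $\Theta$ compete for the $k$ places according to the volume of the sublevel sets around them. Near a minimizer $\theta$, this volume is about $\beta^{\Gamma(\theta)}$, with an exponent $\Gamma(\theta)\ge1$ that equals one at the flattest minimizers. A well-spread swarm therefore has about $N\beta^{\Gamma(\theta)}$ selected particles near $\theta$, each of weight about $e^{-\alpha G(\theta)}$. This suggests that CB²O solves

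$$\text{minimize}\quad\alpha G(\theta)+\Gamma(\theta)\log\frac1\beta\quad\text{over }\theta\in\Theta\text{ with }N\beta^{\Gamma(\theta)}\ge1.\tag{1.4}$$

The count is only a heuristic. The particles are dependent, the rule (1.3) is discontinuous, and the swarm does not stay well spread. Indeed, the prediction can fail after $O(\log(1/\beta))$ iterations. We prove that every such failure is corrected in the next iteration, over a polynomially long time.

### 1.1 Contributions

First, Theorem 2.3 establishes (1.4) for the iteration (1.2)–(1.3). The set $\Theta$ may be disconnected and singular, and $G$ need only be continuous. The proof uses no mean-field approximation. It rests on two-sided particle counts that hold however the consensus point is chosen.

Second, Corollary 2.5 locates the transition between success and failure. The critical number of selected particles is $N^{1-1/\Gamma(\theta^*_{\rm good})}$, up to factors $N^{o(1)}$. The critical $\alpha$ is an explicit multiple of $\log(1/\beta)$. Below these thresholds the algorithm can converge to a wrong minimizer with probability tending to one.

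Third, Theorem 2.7 shows that the exceptional iterations in Theorem 2.3 are real. They can prevent lasting consensus during the whole time interval considered, even under the usual contraction condition on $\lambda$ and $\sigma$.

Fourth, Theorem 2.8 describes the regime of fixed $k$. For finitely many minimizers and $\alpha=\infty$, it gives the limiting probability of each outcome.

### 1.2 Related Works

**Related works in consensus-based optimization.** CBO was introduced in [3] and analyzed in mean field in [4, 5]. Recent results on variants and discrete schemes can be found in [6]. The works closest to ours are [1] and [2]. Chao, Sun, Riedl, Khadiv and Etesami [2] replace the hard selection by a smooth one. They prove convergence of the mean-field and particle dynamics, with constants that depend on the smoothing. Both papers give sufficient conditions for a modified selection rule. We keep the original rule and also identify the limit when the method fails.

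**Related works in nonconvex bi-level optimization.** First-order methods for (1.1) are studied in terms of stationarity in [7]. Masiha, Shen, Kiyavash and He [8] select among lower-level minimizers by Gibbs sampling when $\Theta$ is a manifold. Our concern is the competition between parts of $\Theta$ with different geometry.

**Related works in flatness and volume.** The concentration of Gibbs measures on flat minimizers goes back to Hwang [9]. For analytic functions, the relevant asymptotics come from resolution of singularities [10, 11, 12]. The objective in (1.4) has the form of Watanabe's free energy [11], whose exponent is used as a measure of model complexity in [13]. A preference for large-volume solutions has been observed for zeroth-order training [14] and in evolutionary dynamics [15]. We take the volume principle from this literature. What we add is its exact form for quantile selection and its persistence along the interacting dynamics.

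### 1.3 Organization

Section 2 states the results, and Sections 3 and 4 prove them. Section 5 computes the thresholds in examples. Section 6 concludes.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_\varrho(x)$ for an open ball, $\operatorname{Vol}$ for Lebesgue measure and $\operatorname{conv}$ for the convex hull. Put

$$a=1-\lambda\Delta t,\quad s=\sigma\sqrt{\Delta t},\quad r_n^i=\|\theta_n^i-m_n\|,\quad h_n=\|m_{n+1}-m_n\|.$$

The $\sigma$-field $\mathcal F_n$ is generated by the initial positions and the $\xi_j^i$ with $j<n$. Constants $c,C>0$ never depend on $N$, $\beta$ or $\alpha$. By Chernoff's bound we mean that a sum of independent Bernoulli variables with mean at least $u$ is below $u/2$ with probability at most $e^{-u/8}$.

## 2 Sharpness of Minimizers and Main Theoretical Results

### 2.1 The Sharpness of a Minimizer

The dimension $d\ge1$ and the parameters $\lambda,\sigma,\Delta t>0$ are fixed.

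**Assumption 2.1.**

- **A1.** $L$ and $G$ are continuous, $\min L=0$, and $L(\theta)\to\infty$ as $\|\theta\|\to\infty$.
- **A2.** For each $\theta\in\Theta$ there is $\gamma(\theta)\in(0,\infty)$ such that, for every sufficiently small $\varrho>0$,
$$\operatorname{Vol}\big(B_\varrho(\theta)\cap\{L\le t\}\big)=t^{\gamma(\theta)+o(1)}\quad\text{as }t\downarrow0.$$
- **A3.** $\rho_0$ has a finite second moment and a bounded density, which is continuous and positive near $\Theta$.
- **A4.** $\mathbb E\log W<0$, where $W=\|ae_1+s\xi\|$ and $\xi$ is standard Gaussian.

Assumption A4 says that a particle approaches a consensus point that is held fixed. By Jensen's inequality it follows from $a^2+ds^2<1$, that is, from

$$2\lambda>d\sigma^2+\lambda^2\Delta t.\tag{2.1}$$

This is the discrete form of the condition in [1]. Assumption A2 is automatic for analytic objectives.

**Proposition 2.2** (known, see [10, Chapter 7] and [11, 12]). *Let $L$ be real analytic and satisfy A1. Then A2 holds, and $\gamma(\theta)$ is the real log canonical threshold of $L$ at $\theta$. Moreover, the uniform distribution on $\{L\le t\}$ converges weakly, as $t\downarrow0$, to a probability measure $\mu$ on $\Theta$.*

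The references expand $\int e^{-uL}\varphi$, for smooth compactly supported $\varphi$, in terms $u^{-\gamma}(\log u)^j$ as $u\to\infty$. For $\varphi\geq0$, Karamata's Tauberian theorem transfers the leading term to $\int_{\{L\le t\}}\varphi$, which gives the form stated here.

By A2, each $\theta\in\Theta$ has a neighborhood in $\Theta$ on which $\gamma\ge\gamma(\theta)$. Thus $\gamma$ is lower semicontinuous and attains a minimum $\gamma_{\min}>0$. We define the *sharpness* and its compact sublevel sets by

$$\Gamma(\theta)=\gamma(\theta)/\gamma_{\min},\qquad\Theta_\nu=\{\theta\in\Theta:\Gamma(\theta)\le\nu\}.$$

### 2.2 The Phase Diagram of CB²O

We consider any sequence of parameters $(N,\beta,\alpha)$ with $\alpha\in[0,\infty]$, $\beta N\ge1$, and

$$\beta\to0,\qquad\frac{\log N}{\log(1/\beta)}\to\nu\in[1,\infty],\qquad\frac{\alpha}{\log(1/\beta)}\to A\in[0,\infty].\tag{2.2}$$

Then $k=N^{1-1/\nu+o(1)}$. Bounded $k$ gives $\nu=1$, and bounded $\alpha$ gives $A=0$. Set

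$$\Psi=\begin{cases}AG+\Gamma,&A<\infty,\\ G,&A=\infty,\end{cases}\qquad\mathcal M=\operatorname*{arg\,min}_{\Theta_\nu}\Psi .$$

The *target* is $\mathcal T=\mathcal M$ if some point of $\mathcal M$ has $\Gamma<\nu$. In the remaining *critical* case, which includes $\nu=1$, we put $\mathcal T=\Theta_\nu$. Finally, let

$$V_n=\frac1N\sum_{i=1}^N\|\theta^i_{n+1}-m_n\|^2.$$

**Theorem 2.3** (Phase diagram). *Assume A1–A4 and (2.2). For every $\eta>0$ there is $\delta>0$ such that the following holds with probability at least $1-\beta^\delta$, far enough along the sequence. Call an iteration $n\le\beta^{-\delta}$ exceptional if*

$$\operatorname{dist}(m_n,\operatorname{conv}\mathcal T)>\eta .$$

1. *No iteration $n\le\delta\log(1/\beta)$ is exceptional.*
2. *Any two exceptional iterations are more than $\delta\log(1/\beta)$ apart.*
3. *Every exceptional iteration has $V_n\ge\delta$.*

*If $\alpha=\infty$, the same holds with $\mathcal T$ in place of $\operatorname{conv}\mathcal T$.*

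Algorithm 1 of [1] stops at the first $n$ with $V_n/d\le\varepsilon_{\rm stop}$, or at a prescribed iteration $K$. We take its output to be the last computed consensus point $m_n$. By part 3, an exceptional iteration cannot trigger a sufficiently small tolerance. For a fixed tolerance, no restriction on $K$ is needed.

**Corollary 2.4** (Output of the algorithm). *Assume in addition (2.1) and $\mathcal T=\{\theta^\dagger\}$. Fix $\varepsilon_{\rm stop}>0$, and let $K\le\infty$ vary arbitrarily along the sequence. Then the algorithm stops with probability tending to one, and its output converges in probability to $\theta^\dagger$.*

Suppose now that (1.1) has a unique solution. With $\sup\emptyset=0$, define

$$\nu_*=\Gamma(\theta^*_{\rm good}),\qquad A_*=\sup_{\theta\in\Theta,\ \Gamma(\theta)<\nu_*}\frac{\nu_*-\Gamma(\theta)}{G(\theta)-G(\theta^*_{\rm good})}.$$

The points in this supremum stay away from $\theta^*_{\rm good}$, so $A_*<\infty$.

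**Corollary 2.5** (Thresholds for $\beta$ and $\alpha$).

1. *If $\nu>\nu_*$ and $A>A_*$, then $\mathcal T=\{\theta^*_{\rm good}\}$.*
2. *If $\nu<\nu_*$ or $A<A_*$, then $\theta^*_{\rm good}\notin\mathcal T$.*
3. *Assume (2.1), fix $\varepsilon_{\rm stop}>0$, and let $\rho_0$ satisfy A3 with an everywhere continuous and positive density. Consider a parameter sequence with $\beta\to0$ and $\beta N\ge1$. The output converges in probability to $\theta^*_{\rm good}$ for every uniquely solvable problem with A1 and analytic $L$ if and only if*
$$\log(1/\beta)=o\big(\min\{\alpha,\log N\}\big).$$

In case 2, the non-exceptional consensus points stay away from the solution whenever $\alpha=\infty$ or $\theta^*_{\rm good}\notin\operatorname{conv}\mathcal T$. This includes every case in which $\mathcal T$ is a single point.

**Remark 2.6** (Role of the slack). In the dynamics analyzed in [1], the slack guarantees that a fixed ball around $\theta^*_{\rm good}$ is selected for every $\beta$. This is why $\beta$ may be sent to zero there with $\alpha$ fixed. Without slack, that limit has $A=0$, and the target is the set $\Theta_1$ of flattest minimizers, whatever $G$ is.

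### 2.3 Recurrent Escapes and a Fixed Number of Selected Particles

The exceptional iterations cannot be removed from Theorem 2.3. Take distinct points $z_1,z_2,z_3$, a continuous $G$ with $G(z_3)<G(z_2)<G(z_1)$, and

$$L(\theta)=\|\theta-z_1\|^{4b}\,\|\theta-z_2\|^{2b}\,\|\theta-z_3\|^{2},\qquad b\in\mathbb N,\ b\geq3.\tag{2.3}$$

The three minimizers have sharpness $1$, $2$ and $2b$. For $\alpha=\infty$ and $\nu=2b-1$, the target is $z_2$, while $\theta^*_{\rm good}=z_3$.

**Theorem 2.7** (Recurrent escapes). *In this setting, assume A3, A4 and (2.2), and let $b$ be large enough in terms of $d,a,s$. For every small $\eta>0$ there is $\delta>0$ such that, with probability tending to one, the following holds up to iteration $\beta^{-\delta}$.*

*Every $m_n$ is within $\eta$ of $z_2$ or $z_3$. Among any $\lceil\log(1/\beta)\rceil$ consecutive iterations, at least one visits the $\eta$-neighborhood of $z_3$. Any two such visits are more than $\delta\log(1/\beta)$ iterations apart, and each has $V_n\ge\delta$.*

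The mechanism is as follows. As the swarm gathers at $z_2$, the flat well at $z_1$ empties and the quantile $q_n$ rises. A remaining particle near $z_3$ is then selected, and the consensus point jumps there. The jump spreads the swarm, the flat well refills, and $z_3$ is excluded again.

We next fix $k$ and let $N\to\infty$. With $\mu$ from Proposition 2.2, put $\pi=\rho_0\,\mu/\int\rho_0\,d\mu$.

**Theorem 2.8** (Tournament among the flattest minimizers). *Assume A1, A3 and A4, and let $L$ be analytic. Fix $k,K\in\mathbb N$ and let $N\to\infty$.*

1. *The particles selected at $n=0$ converge in law to $k$ independent samples from $\pi$.*
2. *For any choice of $\alpha$, every $z\in\operatorname{supp}\mu$ and every $\eta>0$,*
$$\liminf_{N\to\infty}\mathbb P\Big(\max_{n\le K}\|m_n-z\|\le\eta\Big)>0.$$
3. *Let $\alpha=\infty$ and $\operatorname{supp}\mu=\{z_1,\dots,z_\ell\}$, with $G(z_1)<\dots<G(z_\ell)$. Put $\pi_j=\pi(\{z_j\})$. For small $\eta>0$,*
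$$\mathbb P\Big(\max_{n\le K}\|m_n-z_j\|\le\eta\Big)\longrightarrow\Big(\sum_{i\ge j}\pi_i\Big)^k-\Big(\sum_{i>j}\pi_i\Big)^k.$$

If all minimizers are nondegenerate, then $\pi_j$ is proportional to $\rho_0(z_j)\det(\nabla^2L(z_j))^{-1/2}$. With four equally weighted wells and $k=2$, the success probability tends to $7/16$.

## 3 Proof Details for Section 2.2

The algorithm is unchanged if $L$ is replaced by $L^{\gamma_{\min}}$. We therefore assume $\gamma=\Gamma$. Fix a compact neighborhood $O$ of $\Theta$ on which $\rho_0$ is bounded below. Note that $\beta N\le k\le2\beta N$.

### 3.1 Proof Sketch

We do not attempt to describe the swarm after it has contracted. Instead, we show that any appreciable movement of the consensus point spreads the particles out again. For a logarithmic time afterwards, the number of particles in a small set $E$ is close to $N\operatorname{Vol}(E)$ on the scale of exponents. The upper bound comes from the Hardy–Littlewood maximal inequality, and the lower bound from a pairing argument.

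At such times the count behind (1.4) is valid, so $m_n$ is near the target. Between such times the consensus point has hardly moved, except possibly in the very last step. Hence it cannot be far from the target twice in a row.

We first collect two elementary estimates. Write $\theta_n^i-m_n=r_n^ie_n^i$ with a unit vector $e_n^i$, chosen as $e_1$ if $r_n^i=0$. Then

$$\|\theta_{n+1}^i-m_n\|=r_n^iW_n^i,\qquad W_n^i=\|ae_n^i+s\xi_n^i\|.$$

Given $\mathcal F_n$, the new positions are independent, and the $W_n^i$ are independent copies of $W$. If $r=r_n^i>0$, the conditional density $f$ of $\theta_{n+1}^i$ satisfies

$$c\,r^{-d}e^{-\|x-m_n\|^2/(s^2r^2)}\le f(x)\le C\,r^{-d}e^{-\|x-m_n\|^2/(4s^2r^2)}.\tag{3.1}$$

By A4, we can fix $p\in(0,1]$ with $\kappa:=\mathbb EW^p<1$. The triangle inequality gives

$$(r_{n+1}^i)^p\le(r_n^i)^p(W_n^i)^p+h_n^p.\tag{3.2}$$

Let $H_n(R)=\{\|m_j\|\le R\text{ for all }j\le n\}\in\mathcal F_n$, with $H_{-1}(R)$ the sure event. Iterating (3.2) yields

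$$\sup_{n,i}\ \mathbb E\big[(r_n^i)^p;H_n(R)\big]\le C_R.\tag{3.3}$$

### 3.2 An Upper Bound for the Probability of Small Sets

**Lemma 3.1.** *For $\varepsilon\in(0,1)$ there is $C_\varepsilon\ge1$, depending only on $\varepsilon,d,a,s$, such that for every Borel set $E$ and every $n\geq0$,*

$$\mathbb P(\theta_n^i\in E)\le\|\rho_0\|_\infty^{1-\varepsilon}\,C_\varepsilon^{\,n}\operatorname{Vol}(E)^{1-\varepsilon}.$$

*Moreover, for $0\le j<n$ and $\varrho\in(0,1]$,*

$$\mathbb P(\theta_n^i\in E,\ r_j^i\ge\varrho)\le\varrho^{-d}\,C_\varepsilon^{\,n-j}\operatorname{Vol}(E)^{1-\varepsilon}.$$

*Proof.* We have $\theta_{n+1}^i=\theta_n^i+r_n^i\big((a-1)e_n^i+s\xi_n^i\big)$. The conditional density of the vector in parentheses is at most $Ce^{-\|z\|^2/(4s^2)}$. Hence, for Borel $\varphi\ge0$,

$$\mathbb E[\varphi(\theta_{n+1}^i)\mid\mathcal F_n]\le\mathcal K\varphi(\theta_n^i),$$

where

$$\mathcal K\varphi(x)=\max\Big\{\varphi(x),\ C\sup_{r>0}\int\varphi(x+rz)\,e^{-\|z\|^2/(4s^2)}\,dz\Big\}.$$

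The first entry covers $r_n^i=0$. The supremum is lower semicontinuous in $x$ and is bounded by a multiple of the Hardy–Littlewood maximal function of $\varphi$ [16, Chapter III, §2]. Thus $\mathcal K$ is bounded on $L^{1/(1-\varepsilon)}(\mathbb R^d)$ [16, Chapter I, §1]. By induction,

$$\mathbb P(\theta_n^i\in E\mid\mathcal F_l)\le(\mathcal K^{n-l}\mathbf 1_E)(\theta_l^i),\qquad l\le n.$$

For any probability density $f$, Hölder's inequality gives

$$\int f\,\mathcal K^{n-l}\mathbf 1_E\le\|f\|_\infty^{1-\varepsilon}\,C_\varepsilon^{\,n-l}\operatorname{Vol}(E)^{1-\varepsilon}.$$

For the first claim, take $l=0$ and $f=\rho_0$. For the second, take $l=j+1$ and condition on $\mathcal F_j$. On $\{r_j^i\ge\varrho\}$, the conditional density is at most $C\varrho^{-d}$. Enlarging $C_\varepsilon$ finishes the proof. ∎

### 3.3 A Lower Bound for the Spread of the Swarm

Let $U_n(\varrho)=\#\{i:r_n^i\ge\varrho\}$.

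**Lemma 3.2.** *There are $c_0\in(0,1)$, depending only on $d,a,s$, and $\varrho_0>0$, depending only on $\rho_0$, with the following property. Let $n\ge0$, $\varrho>0$, $u\ge2$ and $N\ge4$. Then (a) fails with probability at most $2e^{-c_0u}$, and (b) and (c) each fail with probability at most $2e^{-c_0N}$.*

- *(a) If $U_n(\varrho)\ge u$, then for every $x\in\mathbb R^d$ at least $c_0u$ particles satisfy $\|\theta_{n+1}^i-x\|\ge2\varrho$. In particular, $U_{n+1}(2\varrho)\ge c_0u$.*
- *(b) If $h_n\ge\varrho$, then $U_{n+1}(c_0\varrho)\ge c_0N$.*
- *(c) $U_0(\varrho_0)\ge c_0N$.*

*Proof.* (a) Condition on $\mathcal F_n$, and form at least $u/4$ disjoint pairs of particles with $r_n^i\ge\varrho$. After the update, the differences within these pairs are independent Gaussian vectors with scalar covariance at least $2s^2\varrho^2\mathrm{Id}$. Each has norm at least $4\varrho$ with probability at least $\mathbb P(\sqrt2s\|\xi\|\ge4)>0$. By Chernoff's bound, a fixed fraction of the pairs is separated in this way. For every $x$, one member of each separated pair is at distance at least $2\varrho$ from $x$.

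(b) Choose $w\ge1$ with $\mathbb P(W\le w)\ge1/2$. If $U_n(\varrho/(2w))\ge N/2$, apply (a). Otherwise, Chernoff's bound gives at least $N/8$ particles with $\|\theta_{n+1}^i-m_n\|\le\varrho/2$. If $h_n\ge\varrho$, these have $r_{n+1}^i\ge\varrho/2$.

(c) Choose $\varrho_0$ with $\mathbb P(\|\theta_0^1-\theta_0^2\|\ge2\varrho_0)\ge1/2$, and pair the initial particles as in (a).

Decreasing $c_0$ gives a common constant for the three statements. ∎

### 3.4 Particle Counts at Stirred Iterations

Given $\eta\in(0,1]$ and $\tau>0$, put $J=\lfloor\tau\log(1/\beta)\rfloor$. We call an iteration $n$ *stirred* if $n\le J$, or if

$$h_j\ge\eta\,2^{\,j-n}\quad\text{for some }j\text{ with }n-J\le j\le n-2.\tag{3.4}$$

Write $Z_n(E)=\#\{i:\theta_n^i\in E\}$.

**Proposition 3.3** (Particle counts). *For $\varepsilon\in(0,1/4)$ there is $\tau_0\in(0,1]$, depending only on $\varepsilon,d,a,s$, with the following property. Fix $\tau\in(0,\tau_0]$, $\eta\in(0,1]$ and $R,M>0$, and let $\beta$ be small enough. For every $n$ and every deterministic Borel set $E\subset O$ with $\operatorname{Vol}(E)\ge\beta^M$, the following hold on $H_{n-1}(R)$, outside an event of probability at most $\beta^\tau$.*

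- *(U) If $n$ is stirred, then $Z_n(E)\le N\beta^{-\varepsilon}\operatorname{Vol}(E)^{1-\varepsilon}$.*
- *(L) If $n$ is stirred and $N\operatorname{Vol}(E)\ge\beta^{-2\varepsilon}$, then $Z_n(E)\ge N\beta^{\varepsilon}\operatorname{Vol}(E)$.*
- *(B) If $n\ge1$, then $Z_n(B_1(m_{n-1}))\ge k$.*

*Proof.* Call a probability negligible if it is $O(\beta^l)$ for every $l$, uniformly in $n$ and $E$. We repeatedly use $N\ge1/\beta$ and $C^J\le\beta^{-\tau\log C}$ for $C\ge1$.

**Upper bound.** Let $n>J$ and $\varrho=\eta4^{-J}$. Suppose that $j$ satisfies (3.4), and that particle $i$ has $r_j^i<\varrho$ and $r_{j+1}^i<\varrho$. Then

$$\eta2^{-J}\le h_j\le r_{j+1}^i+r_j^iW_j^i\le\varrho(1+W_j^i),$$

so $W_j^i\ge2^J-1$. Therefore

$$Z_n(E)\mathbf 1_{\{n\text{ stirred}\}}\le\sum_{i=1}^N\sum_{j=n-J}^{n-1}\Big(\mathbf 1_{\{\theta_n^i\in E,\ r_j^i\ge\varrho\}}+\mathbf 1_{\{W_j^i\ge2^J-1\}}\Big).$$

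By Lemma 3.1, the right side has expectation at most

$$NJ\Big(\eta^{-d}(4^dC_\varepsilon)^J\operatorname{Vol}(E)^{1-\varepsilon}+\mathbb P(W\ge2^J-1)\Big).$$

The last probability is negligible. If $\tau_0$ is small, the whole expression is at most $N\beta^{-\varepsilon/2}\operatorname{Vol}(E)^{1-\varepsilon}$. For $n\le J$, the same bound follows from the first part of Lemma 3.1. By Markov's inequality, (U) fails with probability at most $\beta^{\varepsilon/2}$.

**Distant particles.** Let $n\ge1$, and put $D=\beta^{-\varepsilon/(4d)}$ and $\varepsilon_1=p\varepsilon/(8d)$. By (3.3), $\mathbb E[U_{n-1}(D);H_{n-1}(R)]\le C_RN\beta^{2\varepsilon_1}$. Thus, outside an event of probability at most $C_R\beta^{\varepsilon_1}$,

$$U_{n-1}(D)\le N\beta^{\varepsilon_1}\quad\text{on }H_{n-1}(R).\tag{3.5}$$

At least $N/2$ particles then have $r_{n-1}^i<D$. Given $\mathcal F_{n-1}$, each lands in $B_1(m_{n-1})$ with probability at least $\mathbb P(W\le1/D)\ge c\beta^{\varepsilon/4}$. Since $k\le2\beta N$, Chernoff's bound gives (B), up to a negligible probability.

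**Lower bound.** For $n=0$, (L) follows from Chernoff's bound and the choice of $O$. If $j$ satisfies (3.4), apply Lemma 3.2(b) with $\varrho=\eta2^{j-n}$, and then Lemma 3.2(a) a total of $n-j-2$ times. This gives

$$U_{n-1}(c_0\eta/4)\ge c_0^JN.$$

If $1\le n\le J$, parts (c) and (a) give $U_{n-1}(\varrho_0)\ge c_0^JN$ instead. Choose $\tau_0$ so small that $c_0^J\ge\beta^{\varepsilon_1/2}$. Allowing for all $j$, we have used the lemma at most $J^2$ times, so the total failure probability is negligible.

Together with (3.5), this shows that at least $N\beta^{\varepsilon_1}$ particles satisfy

$$\min\{\varrho_0,c_0\eta/4\}\le r_{n-1}^i<D.$$

Since $\|m_{n-1}\|\le R$, (3.1) shows that each of them has conditional density at least $cD^{-d}=c\beta^{\varepsilon/4}$ on $O$. Hence

$$\mathbb E[Z_n(E)\mid\mathcal F_{n-1}]\ge cN\beta^{\varepsilon/2}\operatorname{Vol}(E)\ge2N\beta^\varepsilon\operatorname{Vol}(E)\ge\beta^{-\varepsilon}.$$

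Chernoff's bound gives (L), up to a negligible probability. Requiring also $\tau_0\le\varepsilon_1/2$ makes the sum of all failure probabilities at most $\beta^\tau$. ∎

### 3.5 A Laplace Principle with a Volume Penalty

**Lemma 3.4.** *Assume A1, A2 and (2.2), and let $\eta>0$. There are $\varepsilon\in(0,1/4)$, $M>0$, and a fixed finite number of deterministic sets $E\subset O$, depending on $\beta$ and of volume at least $\beta^M$, with the following property. Far enough along the sequence, any configuration that satisfies the bounds in (U) and (L) for these sets has*

$$\operatorname{dist}(m_n,\operatorname{conv}\mathcal T)\le\eta .$$

*If $\alpha=\infty$, it has $\operatorname{dist}(m_n,\mathcal T)\le\eta$.*

*Proof.* **Choice of the sets.** Pick $x_0\in\Theta$ with $\Gamma(x_0)=1$. In the noncritical case, also pick $x_1\in\mathcal M$ with $\Gamma(x_1)<\nu$. By lower semicontinuity, there is then $g>0$ such that

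$$\Psi\ge\Psi(x_1)+3g\quad\text{on }\{\theta\in\Theta_\nu:\operatorname{dist}(\theta,\mathcal M)\ge\eta/3\}.\tag{3.6}$$

In the critical case, take $x_1=x_0$ and $g=1$.

Cover $\Theta$ by finitely many balls $B^l\subset O$ with centers $x_l\in\Theta$, including $x_0$ and $x_1$. Take their radii at most $\eta/3$ and small enough for A2. Also require $\hat A\,|G-G(x_l)|\le g/2$ on $B^l$, where $\hat A=A$ if $A<\infty$ and $\hat A=1$ otherwise.

Write $\Gamma_l=\Gamma(x_l)$ and $C_*=7\max_l\Gamma_l$. Choose $\varepsilon\in(0,1/4)$ such that

- $2C_*\varepsilon\le g$,
- $\Gamma_l-C_*\varepsilon>\nu$ whenever $\Gamma_l>\nu$,
- $\Gamma_1+C_*\varepsilon<\nu$ in the noncritical case.

Our sets are

$$E_l^\pm=B^l\cap\{L\le\beta^{1\pm4\varepsilon}\},\qquad\operatorname{Vol}(E_l^\pm)=\beta^{(1\pm4\varepsilon)\Gamma_l+o(1)}.$$

For small $\beta$, the balls cover $\{L\le\beta^{1-4\varepsilon}\}$.

**Location of the quantile.** By (U), the sets $E_l^+$ together contain at most $N\beta^{1+2\varepsilon-4\varepsilon^2+o(1)}<k$ particles. The bound (L) applies to $E_0^-$ because $\beta N\ge1$. It shows that this set contains at least $N\beta^{1-3\varepsilon+o(1)}\ge k$ particles. Hence

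$$\beta^{1+4\varepsilon}<q_n\le\beta^{1-4\varepsilon}.$$

**Excluded minimizers.** By (U) for $E_l^-$, the number of selected particles in $B^l$ is at most

$$N\beta^{\Gamma_l-C_*\varepsilon}.\tag{3.7}$$

If $\Gamma_l>\nu$, this is less than one. So all selected particles are within $\eta/3$ of $\Theta_\nu$, which settles the critical case.

**Comparison of weights.** In the noncritical case, (L) applies to $E_1^+$. Thus $B^1$ contains at least $N\beta^{\Gamma_1+C_*\varepsilon}\ge1$ selected particles. Consider a ball whose center $x_l$ lies in the set in (3.6). For $\alpha<\infty$, the selected weight in $B^l$, divided by that in $B^1$, is by (3.7) at most

$$\beta^{\Gamma_l-\Gamma_1-2C_*\varepsilon}\exp\Big(-\alpha\big(\inf_{B^l}G-\sup_{B^1}G\big)\Big).$$

If $A<\infty$, this is at most $\beta^{\Psi(x_l)-\Psi(x_1)-2g+o(1)}\le\beta^{g+o(1)}$. If $A=\infty$, then $\inf_{B^l}G-\sup_{B^1}G\ge2g$, and the ratio is at most $\beta^{-C}e^{-2g\alpha}$. In both cases it tends to zero.

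All but a vanishing fraction of the weight therefore lies within $2\eta/3$ of $\mathcal M$. The rest lies in the bounded set $O$, and the claim follows. For $\alpha=\infty$, the gap $2g$ shows directly that $m_n$ lies in no such ball $B^l$, so it is within $2\eta/3$ of $\mathcal M$. ∎

### 3.6 Proof of Theorem 2.3 and of Its Corollaries

*Proof of Theorem 2.3.* We prove the statement with $3\eta$ in place of $\eta$, for $\eta\le1$. Let $D_n$ be the distance from $m_n$ to $\operatorname{conv}\mathcal T$, or to $\mathcal T$ if $\alpha=\infty$. Put

$$R_0=2+\max_{\theta\in\Theta}\|\theta\|,\qquad R=\max\Big\{\|\theta\|:L(\theta)\le\max_{\|x\|\le R_0+1}L(x)\Big\}.$$

Take $\varepsilon$ and the sets from Lemma 3.4. Let $\tau=\tau_0$ be given by Proposition 3.3, and let $0<\delta\le\min\{\tau/4,4c_0^4\eta^2\}$.

By a union bound, the following hold for all $n\le\beta^{-\delta}$ with probability at least $1-\beta^\delta$:

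- the conclusions of Proposition 3.3 for all the sets,
- Lemma 3.2(b) with $\varrho=\eta$,
- Lemma 3.2(a) with $\varrho=c_0\eta$ and $u=c_0N$.

We work on this event. By Lemma 3.4,

$$n\text{ is stirred and }H_{n-1}(R)\text{ holds}\quad\Longrightarrow\quad D_n\le\eta.\tag{3.8}$$

**Step 1: iterations that are not stirred.** We claim that

$$n\text{ is not stirred and }H_{n-1}(R)\text{ holds}\quad\Longrightarrow\quad D_{n-1}\le2\eta.\tag{3.9}$$

Let $n'$ be the last stirred iteration before $n$. Then $D_{n'}\le\eta$. For $n'\le j\le n-2$, the iteration $\min\{n,j+J\}$ lies in $(n',n]$ and so is not stirred. The failure of (3.4) at that iteration gives

$$h_j\le\eta\,(2^{j-n}+2^{-J}).$$

Summing over $j$, we obtain $\|m_{n-1}-m_{n'}\|\le\eta/2+\eta\beta^{-\delta}2^{-J}\le\eta$, since $\delta<\tau\log2$. This proves (3.9).

**Step 2: boundedness.** Suppose that $H_{n-1}(R)$ holds. If $n$ is stirred, (3.8) gives $\|m_n\|\le R_0\le R$. Otherwise, (3.9) gives $\|m_{n-1}\|\le R_0$. By (B), at least $k$ particles then lie in $B_{R_0+1}(0)$. All selected particles thus have norm at most $R$, and so does $m_n$. By induction,

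$$\|m_n\|\le R\quad\text{for all }n\le\beta^{-\delta}.\tag{3.10}$$

**Step 3: exceptional iterations.** Let $D_n>3\eta$. By (3.8), $n$ is not stirred, so $n>J$. This proves part 1.

By (3.9), $h_{n-1}>\eta$. Hence $n+1,\dots,n+J-1$ are all stirred, and none of them is exceptional. This proves part 2.

Finally, Lemma 3.2(b) gives $U_n(c_0\eta)\ge c_0N$. By Lemma 3.2(a) with $x=m_n$, at least $c_0^2N$ particles satisfy $\|\theta_{n+1}^i-m_n\|\ge2c_0\eta$. Thus $V_n\ge4c_0^4\eta^2\ge\delta$. ∎

*Proof of Corollary 2.4.* Fix $\eta\in(0,1]$, and let $H'_n$ be the event that $\|m_j-\theta^\dagger\|\le\eta$ for all $j\le n$. Put $u_n=\mathbb E[(r_n^i)^2;H'_n]^{1/2}$. Minkowski's inequality gives

$$u_{n+1}\le\sqrt{a^2+ds^2}\;u_n+2\eta,\qquad u_0\le C.$$

Take $n=\lfloor\delta\log(1/\beta)\rfloor$, with $\delta$ from Theorem 2.3. Then $\mathbb P(H_n')\to1$ and $\mathbb E[V_n;H'_n]\le C\eta^2+o(1)$, with $C$ independent of $\eta$. So, with probability at least $1-C\eta^2/\varepsilon_{\rm stop}-o(1)$, the algorithm has stopped by iteration $n$ and its output is within $\eta$ of $\theta^\dagger$. Let $\eta\to0$. ∎

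*Proof of Corollary 2.5.* In case 1, the definition of $A_*$ and the inequality $A>0$ show that $\theta^*_{\rm good}$ is the unique minimizer of $\Psi$ on $\Theta$. Its sharpness is less than $\nu$.

In case 2, if $\nu<\nu_*$, then $\theta^*_{\rm good}\notin\Theta_\nu\supset\mathcal T$. If $\nu\ge\nu_*$ and $A<A_*$, then every point of $\mathcal M$ has $\Psi<\Psi(\theta^*_{\rm good})$, and hence $\Gamma<\nu_*\le\nu$. Thus $\mathcal T=\mathcal M$, which does not contain $\theta^*_{\rm good}$.

In case 3, the condition means $\nu=A=\infty$, so sufficiency follows from case 1 and Corollary 2.4. If the condition fails, pass to a subsequence that satisfies (2.2) with $\nu<\infty$ or $A<\infty$. Take $L=\|\theta-z_1\|^{2b}\|\theta-z_2\|^2$ and $G$ with $G(z_1)=G(z_2)+1$. Then $\theta^*_{\rm good}=z_2$, $\nu_*=b$ and $A_*=b-1$. For large $b$, case 2 and Corollary 2.4 show that the output converges to $z_1$ along the subsequence. ∎

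## 4 Proof Details for Section 2.3

### 4.1 Proof of Theorem 2.7

Replace $L$ by $L^{d/(4b)}$. Choose small disjoint balls in $O$ around $z_1,z_2,z_3$, which we call wells, such that the ranges of $G$ on them are disjoint. For small $t$, their intersections with $\{L\le t\}$ have volumes comparable to $t$, $t^2$ and $t^{2b}$.

We use Proposition 3.3 with $\varepsilon=1/10$. Choose $\tau\le\tau_0$ so that

$$\omega:=\tau\log(1/\kappa)\le\min\{p/d,1/10\}.$$

These choices do not depend on $b$. Now fix $b\ge3$ with $b\omega\ge2$. In this proof, $J$ and the word "stirred" refer to this $\tau$.

Let $\eta\le1$ satisfy $4\eta<\|z_2-z_3\|$, and let $\delta<\min\{\tau,\omega\}/4$ be small enough for Theorem 2.3. We work on the event of that theorem, including (3.10). We also assume the conclusions of Proposition 3.3 for all $n\le\beta^{-\delta}$ and the finitely many sets used below. The probability of all this tends to one.

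Let $n_0$ be zero or a visit to the $\eta$-neighborhood of $z_3$, and put $n_1=n_0+J-1$. In the second case, $n_0-1$ is not exceptional, so $h_{n_0-1}>\eta$. In both cases, all $n\in(n_0,n_1]$ are stirred.

**Two possible positions.** At these iterations, (U) and (L) give $\beta^2<q_n\le\beta^{1/2}$. Since $\nu\ge5$, (L) also gives a particle in the second well with $L\le\beta^2$, and this particle is selected. Therefore $m_n$ is either within $o(1)$ of $z_3$, or satisfies

$$\|m_n-z_2\|\le C\beta^{1/d}.\tag{4.1}$$

**The flat well empties.** For a deterministic $n_0$, let $H\in\mathcal F_{n_1-1}$ be the event that $H_{n_1-1}(R)$ holds and that (4.1) holds for $n_0<n<n_1$. Iterating (3.2) from $n_0+1$ and using (3.3), we get

$$\mathbb E\big[(r_{n_1-1}^i)^p;H\big]\le C\kappa^J+C\beta^{p/d}\le C\beta^\omega .$$

On $H$, the first well is at a fixed positive distance from $m_{n_1-1}$. By (3.1), the conditional density of $\theta_{n_1}^i$ there is at most $C(r_{n_1-1}^i)^p$.

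Put $t=\beta^{1-\omega/2}$. The expected number of particles in the first well with $L\le t$ at time $n_1$, restricted to $H$, is at most $CN\beta^{1+\omega/2}$. Outside an event of probability at most $C\beta^{\omega/2}$, this number is therefore at most $k/3$ on $H$. By a union bound, we may assume this for all $n_0\le\beta^{-\delta}$.

**The sharp well is selected.** By (U), the other two wells contain at most $CN\beta^{-0.1}t^{1.8}\le k/3$ particles with $L\le t$. Hence $q_{n_1}>t$ on $H$. On the other hand,

$$Nt^{2b}=\beta^{1-b\omega+o(1)}\ge\beta^{-1+o(1)}.$$

So (L) gives a particle with $L\le t$ in the third well. It is selected, and $m_{n_1}$ is therefore near $z_3$.

Thus $(n_0,n_1]$ always contains a visit to $z_3$. Since $J\le\log(1/\beta)$, induction over the visits proves the first two claims. We decrease $\delta$ so that the last interval fits into the original horizon. The remaining claims are parts 2 and 3 of Theorem 2.3. ∎

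### 4.2 Proof of Theorem 2.8

The level sets of $L$ are null sets, so $v(t)=\operatorname{Vol}\{L\le t\}$ is continuous and $v(0)=0$.

**Part 1.** Condition on the $(k+1)$-th smallest initial value $q'$ of $L$. The selected particles, listed by index, are then independent samples from $\rho_0$ conditioned on $\{L<q'\}$. Since $q'\to0$ in probability, Proposition 2.2 and the continuity of $\rho_0$ near $\Theta$ give the claim.

For the other parts we record two facts. Fix $n$, $R$ and $\zeta>0$. By Lemma 3.2(a,c) and (3.3), there is $c>0$ such that, outside an event of probability $\zeta+o(1)$, at least $cN$ particles have $c\le r_n^i\le1/c$ on $H_n(R)$. By (3.1), after decreasing $c$,

$$\text{at least }cN\text{ of the }\theta_{n+1}^i\text{ have conditional density at least }c\text{ on }O.\tag{4.2}$$

Moreover, (3.1) bounds every conditional density outside $B_\varrho(m_n)$ by $C\varrho^{-d}$, and a particle with $r_n^i=0$ stays at $m_n$. Thus

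$$\mathbb P\big(L(\theta_{n+1}^i)\le t,\ \theta_{n+1}^i\notin B_\varrho(m_n)\,\big|\,\mathcal F_n\big)\le C\varrho^{-d}v(t).\tag{4.3}$$

**Part 2.** Put $\varrho=\eta/(K+1)$, and let $I_n$ be the event that $\|m_j-z\|\le(j+1)\varrho$ for all $j\le n$. By part 1, $\liminf\mathbb P(I_0)>0$. Suppose that $\liminf\mathbb P(I_n)>0$, and take $\zeta$ to be half of this number. Choose $t$ with $v(t)=1/N$.

Condition on $\mathcal F_n$, on the part of $I_n$ where (4.2) holds. By (4.3), with probability bounded below, no particle lands in

$$\{L\le t\}\setminus\big(B_\varrho(m_n)\cup B_\varrho(z)\big).$$

Conditioned on this product event, the particles remain independent. Since $z\in\operatorname{supp}\mu$, each particle in (4.2) lands in $B_\varrho(z)\cap\{L\le t\}$ with probability at least $c/N$. So at least $k$ of them do, with probability bounded below.

In that case all selected particles lie in $B_\varrho(m_n)\cup B_\varrho(z)$, and $I_{n+1}$ holds. Induction gives the claim.

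**Part 3.** By part 1, $m_0$ converges in law to the best of $k$ samples from $\pi$. This limit has the stated distribution. It remains to show, by induction on $n$, that $h_n\to0$ in probability.

By the induction hypothesis, $\operatorname{dist}(m_j,\operatorname{supp}\mu)\to0$ in probability for all $j\le n$. Fix an atom $z$, an integer $l_0$ with $B_{2^{-l_0}}(z)\subset O$, and a large integer $M$. Consider the annuli

$$\{2^{-l-1}\le\|\theta-z\|<2^{-l}\},\qquad l_0\le l<l_0+M.$$

With probability at least $1-\zeta-o(1)$, the $l$-th annulus contains at least $cN2^{-ld}$ particles at time $n$, for all these $l$, with $c$ independent of $M$. For $n=0$ this follows from A3. For $n\ge1$ it follows from (4.2) at time $n-1$ and Chernoff's bound.

Put $\varrho'=2^{-l_0-M-1}$, and suppose that $\|m_n-z\|\le\varrho'$. A particle in the $l$-th annulus then has $2^{-l-2}\le r_n^i\le2^{-l+1}$. By (3.1), its next position has density at least $c2^{ld}$ on $B_{\varrho'}(z)$. Summed over all annuli, these densities are at least $cMN$ on that ball.

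Choose $t$ with $Nv(t)=M^{-1/2}$. Since $\mu(\{z\})>0$, the conditional mean number of particles with $L\le t$ at time $n+1$ is at least $c\sqrt M$ for large $N$. For large $M$, we therefore have $q_{n+1}\le t$, except with probability $e^{-c\sqrt M}$. By (4.3), all such particles lie in $B_\varrho(m_n)$, except with probability $C\varrho^{-d}M^{-1/2}$.

Summing over the finitely many atoms, we obtain for every $\varrho>0$

$$\limsup_{N\to\infty}\mathbb P(h_n>\varrho)\le C\big(\zeta+e^{-c\sqrt M}+\varrho^{-d}M^{-1/2}\big),$$

where only $c$ depends on $\zeta$. Let $M\to\infty$, and then $\zeta\to0$. ∎

## 5 Examples

### 5.1 Constrained Optimization

**Components of different dimension.** Let $\Theta$ be a finite disjoint union of compact submanifolds of positive codimension, and let $L$ be comparable to $\operatorname{dist}(\cdot,\Theta)^2$ near $\Theta$. On a component of codimension $c$ we have $\gamma=c/2$. If $\theta^*_{\rm good}$ lies on a component of codimension $c_*$, the critical number of selected particles is $N^{1-c_{\min}/c_*}$. For an isolated solution that competes with a curve in the plane, this is $\sqrt N$.

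**The circle.** The experiments of [1] use $L=(\|\theta\|^2-1)^2$ in $\mathbb R^2$. Here $\Gamma\equiv1$, so every $\nu>1$ and $A>0$ lead to the correct solution. Now pick any point $z$ on the circle, and describe the same feasible set by

$$L_z(\theta)=(\|\theta\|^2-1)^2\,\|\theta-z\|^4 .$$

Away from $z$ we still have $\gamma=1/2$. In smooth coordinates at $z$, the function is comparable to $y^2(x^2+y^2)^2$. In polar coordinates, its sublevel sets have area comparable to

$$\int_0^{2\pi}\min\{1,(t/\sin^2\phi)^{1/3}\}\,d\phi,$$

which is of order $t^{1/3}$. Thus $\Gamma(z)=1$, and $\Gamma=3/2$ elsewhere on the circle. If $k\le N^{1/3-\varepsilon}$ for some $\varepsilon>0$, or if $\alpha$ stays bounded, the target is $z$ for every $G$. Any feasible point can therefore be made the limit without changing problem (1.1).

### 5.2 Sparse Recovery

Let $\Phi\in\mathbb R^{\ell\times d}$, with $\ell<d$, have a positive first row, and suppose that any $\ell$ of its columns are independent. Consider the coercive polynomial

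$$L(\theta)=\big\|\Phi(\theta_1^{2b},\dots,\theta_d^{2b})^\top-y\big\|^2 .$$

Assume that $\Phi x=y$ has a nonnegative solution with $j$ nonzero entries, where $j':=j+(d-j)/(2b)<\ell$.

Around a corresponding minimizer, $\{L\le t\}$ contains a box of volume comparable to $t^{j'/2}$. Hence $\gamma_{\min}\le j'/2$. At a minimizer with at least $\ell$ nonzero entries, the residual map is a submersion, so $\gamma=\ell/2$. For $\nu<\ell/j'$, every point of the target therefore has fewer than $\ell$ nonzero entries. The selection rule enforces sparsity even if $G$ rewards dense solutions.

## 6 Conclusions

For a small quantile level, CB²O treats the sharpness of a lower-level minimizer both as a constraint, set by $N$ and $\beta$, and as a penalty, set by $\alpha$ and $\beta$. It solves the intended problem when neither displaces $\theta^*_{\rm good}$. To ensure this without knowledge of $L$, the quantity $\log(1/\beta)$ must be small compared with both $\log N$ and $\alpha$.

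Our results are asymptotic, in fixed dimension and with a fixed time step, so they do not contradict the finite-size experiments of [1]. We have not determined the behavior exactly at the thresholds or beyond $\beta^{-\delta}$ iterations. We have also not treated anisotropic noise, for which a movement of the consensus point need not spread the swarm in every direction.
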